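# Random Projections, Regular Graphs, and Node Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Johnson–Lindenstrauss sanitizers for cut queries hide one edge of a graph. We ask whether such a one-time release can hide a whole vertex. On graphs of maximum degree $D$, group privacy gives nothing better than the trivial additive error $Ds$ for a set of $s$ vertices. We show that on regular graphs the factor $D$ can be removed entirely.

Our sanitizers are $(\varepsilon,\delta)$-node private on all simple graphs. They answer each cut query, with probability $1-\nu$, up to a factor $1\pm\eta$ and an additive error $\tau$. For fixed $\varepsilon,\eta,\nu$, and up to a factor $\log^2(1/\delta)$, we obtain $\tau=O(s)$ on $D$-regular graphs. On graphs of maximum degree $D$ we obtain $O(s\sqrt D+D\sqrt s)$, and $O(K^2(s+D))$ if the queried vertices have degree at least $D/K$.

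We also prove a lower bound of $\Omega(s\min\{K,\sqrt D\})$. It holds for an even number $n$ of vertices, $D\ll s\le n/2$, $\delta\le\varepsilon^2/s$, and small enough $\eta,\nu$. In this range, its full form determines the optimal error for regular graphs and for bounded-degree graphs, in all parameters, up to a factor $O(\log^2(1/\delta))$. It also shows that the linear dependence on $s$ in the edge-private sanitizers is necessary, even for perfect matchings.

**Keywords.** Node differential privacy, Cut queries, Johnson–Lindenstrauss transform, Sparse graphs, Lower bounds.

## 1 Introduction

A curator who holds a social network would like to publish one summary from which anyone can estimate how many friendships leave a given group. Blocki, Blum, Datta, and Sheffet [4] (BBDS) showed that a Johnson–Lindenstrauss (JL) projection of the graph, taken after overlaying a light complete graph, is such a summary and preserves differential privacy (DP). Upadhyay [19] took up the problem for sparse graphs. He proposed an expander as a cheaper overlay and sought zero additive error on graphs of high conductance. Both works protect a single friendship. We ask whether the same kind of summary can protect a person.

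**Motivation of our Problem.** A person is a vertex together with all of its edges, and the corresponding guarantee is node privacy. At first it seems incompatible with cut queries. If degrees are at most $D$, we can run an edge-private sanitizer with parameter $\varepsilon/D$. The additive error of BBDS on a set of size $s$ then exceeds $Ds$, which is the largest value the cut can take. There is also a real obstruction. Approximate values of all cuts reveal the community of a typical vertex, and node privacy must hide this.

However, the utility definition in [4, 19] asks only that *each* cut be answered well with high probability. The queried set may depend on the graph in any way, but not on the curator's coins. An analyst could therefore be able to check a proposed community without being able to find one. We study how much accuracy this leaves room for.

**Our Contributions.** Let $\eta$ be the relative error, $\tau$ the additive error, and $\nu$ the failure probability. Write $\ell=\ln(1/\nu)$ and $\Lambda=\ln(1/\delta)$. Graphs are simple and unweighted, and $\varepsilon\le1$. Privacy holds for every input; assumptions on degrees are needed only for utility.

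1. On $D$-regular graphs, a JL sketch achieves $\tau=O(\Lambda^2\ell s/(\eta\varepsilon^2))$ under node privacy (Theorem 1). This depends on neither $D$ nor $n$. The sanitizer runs in linear time for fixed $\eta,\nu$. If the degree times the conductance is large enough, there is no additive error at all (Corollary 1).
2. Exact regularity is not needed. If all degrees are at most $D$ and the queried vertices have degree at least $D/K$, a new overlay gives $\tau=O(\Lambda^2K^2\ell(s+D)/(\eta\varepsilon^4))$ (Theorem 3).
3. For graphs with degrees in $[D/K,D]$, every node-private sanitizer has
$$\tau=\Omega\Big(s\cdot\min\Big\{\frac{K\ell}{\eta\varepsilon^2},\ \frac{\sqrt{D\ell}}{\varepsilon},\ D\Big\}\Big),$$
provided that $n$ is even, $CD\le s\le n/2$ for a large constant $C$, $\delta\le\varepsilon^2/s$, and $\eta,\nu$ are below small constants (Theorem 4). For $K=1$ and $K=D$ this is tight up to $O(\Lambda^2)$. For intermediate $K$ a gap remains.
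4. For $\delta$ below a small multiple of $1/n$, the error is $\Omega(Dn)$, even on regular graphs, if all cuts must be accurate at once. The same holds for single cuts if the answers must come from a graph with nonnegative weights (Theorem 5).

*Remark 1.* We project the edge matrix, as BBDS do. The product $M^TLM$ displayed in [19] has, for an unpublished Gaussian $M$, a distribution that depends only on the eigenvalues of $L$. We use neither that product nor any theorem of [19].

**Overview of our Techniques.** A JL sketch consists of Gaussian vectors whose covariance is the Laplacian of the overlaid graph. Deleting a vertex $v$ removes a star. This change has high rank, and it visibly alters the variance of coordinate $v$. We let the overlay depend on the input, so that the diagonal of the covariance is constant. The change then has rank two. One of its factors is the coordinate vector of $v$, a direction of variance at least $D$, and this cancels the length $\sqrt D$ of the other factor. On a regular graph the overlay is just a small multiple of the identity.

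On an irregular graph this overlay is heavy. We replace it by one that ties each vertex to the average of its neighbors. It hides the degree just as well, but it contributes to a cut only at the boundary. Two more sketches estimate that contribution, and we subtract it.

Reconstruction attacks use many answers, so the lower bound needs a different argument. We plant a cut by correlating the query with the positions of a few vertices. Each of them could lie in any of $t$ blocks. Privacy keeps its posterior spread over the blocks, and its contribution to the relevant divergence gains a factor $\varepsilon^2/t$.

**Related Work.** Under edge privacy, all cuts can now be released in polynomial time with small relative error and nearly linear additive error [12]. Liu and Meng [18] obtained the tight bound $\Theta(n\log n)$ at constant $\varepsilon,\eta$ and $\delta=n^{-10}$. Group privacy makes these guarantees trivial for our problem. The lower bounds of [6, 11, 18] concern finding a minimum $s$-$t$ cut or answering all cuts together. The distinction between each cut and all cuts is familiar from non-private sketching [3].

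Node privacy was formulated by Hay et al. [14]. General methods for enforcing degree bounds appear in [1, 5, 15, 17]. Jain, Smith, and Wagaman [15] note that their transformations do not seem to give nontrivial utility for the cut algorithms of [19]. The best baseline we know is a routine use of the Gaussian mechanism [9] on the degrees and the adjacency matrix. It has error of order $s\sqrt D+D\sqrt s$. We show that this baseline is optimal for general bounded-degree graphs, in the range of item 3, and beat it by a factor $\sqrt D$ on regular graphs.

Our lower bound borrows the comparison of planted and random partitions from streaming [16], and the use of bounded likelihood ratios inside a chain rule from local privacy [8]. The first part of Theorem 5 is a standard reconstruction argument in the style of [7].

**Organization of the paper.** Section 2 collects definitions and tools. Section 3 treats regular graphs, and Section 4 treats irregular ones. Section 5 proves the lower bounds, and Section 6 lists open problems.

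## 2 Preliminaries, Notation, and Basic Definitions

### 2.1 Graphs and Matrices

All graphs have the public vertex set $V=[n]$. The class $\mathcal G_D$ consists of those with maximum degree at most $D$. We write $E$ for the edge set, $\Gamma(u)$ for the neighborhood of $u$, $A_G$ for the adjacency matrix, and $L_G$ for the Laplacian. A set $S$ has indicator vector $\chi_S$, size $s$, and volume $\mathrm{vol}(S)=\sum_{u\in S}\deg u$. Its cut is $\Phi_G(S)=\chi_S^TL_G\chi_S$. The coordinate vectors are $e_u$.

For a positive definite $B$, a vector $z$, and a matrix $M$, put
$$\|z\|_B=\|B^{-1/2}z\|_2,\qquad \|M\|_B=\|B^{-1/2}MB^{-1/2}\|_F.$$
Then $\|yz^T\|_B=\|y\|_B\|z\|_B$. If $\Sigma\succeq B$, then $\|M\|_\Sigma\le\|M\|_B$, because $\Sigma^{-1/2}B^{1/2}$ is a contraction.

### 2.2 Privacy and Utility

Two graphs are *neighbors* if one is obtained from the other by deleting all edges at one vertex. Rewiring a vertex takes two such steps. Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(\mathcal E)\le e^\varepsilon P'(\mathcal E)+\delta$ for every event $\mathcal E$, and likewise with $P,P'$ exchanged.

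**Definition 1.** *A sanitizer is $(\varepsilon,\delta)$-node DP on a class if its outputs on any two neighbors in the class are $(\varepsilon,\delta)$-close. If no class is named, we mean all graphs.*

**Definition 2** [4, 19]**.** *Let $\hat\Phi(S)$ be an estimate computed from $S$ and the sanitizer's output. It is an $(\eta,\tau,\nu)$-approximation for $(G,S)$ if*
$$\Pr\big[\,|\hat\Phi(S)-\Phi_G(S)|\le\eta\Phi_G(S)+\tau\,\big]\ge1-\nu.$$

Throughout, $\varepsilon,\eta\le1$ and $\delta,\nu\le1/10$. We use basic composition and group privacy: outputs on graphs $j$ steps apart are $(j\varepsilon,je^{j\varepsilon}\delta)$-close. In the upper bounds it suffices to prove $(O(\varepsilon),O(\delta))$-privacy, since rescaling affects only constants. Running times count arithmetic operations and samples of real random variables.

### 2.3 JL Transform

A *$k$-sketch of $\Sigma$* consists of independent vectors $g_1,\dots,g_k\sim\mathcal N(0,\Sigma)$. Its value on $S$ is $F(S)=\frac1k\sum_j\langle g_j,\chi_S\rangle^2$. The usual chi-square bound gives, for $0<\alpha\le1$ and $k\ge16\ell/\alpha^2$,
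$$\Pr\big[\,|F(S)-\chi_S^T\Sigma\chi_S|>\alpha\,\chi_S^T\Sigma\chi_S\,\big]\le2e^{-k\alpha^2/8}\le2\nu^2.\tag{1}$$

The next lemma is a known extension of the analysis of BBDS; see the Gaussian sampling mechanism of [2].

**Lemma 1.** *Let $\theta_k=c_0\varepsilon/(\Lambda\sqrt k)$, where $c_0>0$ is a small absolute constant. If $\|\Sigma_1-\Sigma_0\|_{\Sigma_0}\le\theta_k$, then the $k$-sketches of $\Sigma_0$ and $\Sigma_1$ are $(\varepsilon,\delta)$-close.*

*Proof.* Let $1+\lambda_i$ be the eigenvalues of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$, so that $\sum_i\lambda_i^2\le\theta_k^2$. Under $\Sigma_1$, the log-likelihood ratio is distributed as
$$\tfrac12\sum_{j\le k}\sum_i\big(\lambda_i\xi_{ij}^2-\ln(1+\lambda_i)\big),$$
with independent standard normals $\xi_{ij}$. Its mean is at most $k\theta_k^2/2$. By Bernstein's inequality, it exceeds its mean by at most $O(\theta_k\sqrt{k\Lambda}+\theta_k\Lambda)$, except with probability $\delta$. The total is at most $\varepsilon$ for small $c_0$. The other direction is the same, with $-\lambda_i/(1+\lambda_i)$ in place of $\lambda_i$. ∎

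### 2.4 Enforcing a Degree Bound

We use propose-test-release [10] with the test of [15], which checks that few vertices have high degree.

**Lemma 2.** *There is an integer $b=O(\Lambda^2/\varepsilon^2)$ with the following property. A sanitizer that is $(\varepsilon,\delta)$-node DP on $\mathcal G_{D+b}$ can be made $(3\varepsilon,3\delta)$-node DP on all graphs, in linear extra time, without changing its output distribution on $\mathcal G_D$.*

*Proof.* For $\varepsilon'\le1$ and $\delta'<1/2$, a shifted truncated Laplace variable $T$ lies in $(0,\frac2{\varepsilon'}\ln(1+\varepsilon'/\delta'))$ and is $(\varepsilon',\delta')$-close to $T+z$ whenever $|z|\le1$ [13]. Put $R=\lceil\frac2\varepsilon\ln(1+\varepsilon/\delta)\rceil$ and $b=R^2+R+1$. Draw $T\in(0,R)$ with parameters $(\varepsilon,\delta)$. Independently, for each vertex $u$, draw $T_u\in(0,R^2)$ with parameters $(\varepsilon/R,\delta/R)$.

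Let $h(G)$ be the least integer $j\ge0$ such that at most $j$ vertices have degree above $D+j$. Abort if $h(G)>T$. Otherwise isolate every $u$ with $\deg_G u>D+R+T_u$ and run the given sanitizer. Graphs in $\mathcal G_D$ pass through unchanged.

Let $G_0$ be $G_1$ with $v$ isolated. Then $h(G_0)\le h(G_1)\le h(G_0)+1$, so the decisions to abort are $(\varepsilon,\delta)$-close. Unless both inputs always abort, $h(G_1)\le R$. In that case at most $R$ vertices are at risk of isolation in either graph. Apart from $v$, their degrees differ by at most one. Hence the sets of vertices other than $v$ that we isolate are $(\varepsilon,\delta)$-close. Given this set, the two resulting graphs are equal or are neighbors in $\mathcal G_{D+b}$. Composition finishes the proof. ∎

If $D<b$, the constant answer $0$ has error at most $Ds\le s\min\{b,\sqrt{Db}\}$, which meets the bounds of Theorems 1–3. In their proofs we therefore assume $D\ge b$, put
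$$\Delta=D+b\le2D,$$
and prove privacy only on $\mathcal G_\Delta$.

## 3 Sanitizer for Regular Graphs

Our overlay joins each vertex $u$ to an auxiliary vertex by an edge of weight $\Delta+w-\deg u$. The coordinate of the auxiliary vertex is discarded.

> **Input.** A graph $G\in\mathcal G_\Delta$ and parameters $k,w$.
> **Output.** Vectors $g_1,\dots,g_k\in\mathbb R^n$.
>
> 1. Set $\Sigma_G=L_G+\mathrm{diag}(\Delta+w-\deg u)=(\Delta+w)I-A_G$.
> 2. Publish a $k$-sketch of $\Sigma_G$.
>
> For a $D$-regular graph, the estimate is $\hat\Phi(S)=F(S)-(w+b)s$.

**Fig. 1.** The Basic Sanitizer

**Theorem 1.** *There is an $(\varepsilon,\delta)$-node DP sanitizer that runs in time $O((n+|E|)\ell/\eta^2)$ and, for every $D$-regular graph and every set $S$, gives an $(\eta,\tau,\nu)$-approximation with*
$$\tau=O\Big(\frac{\Lambda^2\ell}{\eta\varepsilon^2}\,s\Big).$$

*Proof.* Use Figure 1 with $k=\lceil16\ell/\eta^2\rceil$ and $w=4/\theta_k^2$. One sample requires one Gaussian for each edge and one for each vertex, which gives the running time.

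For privacy, let $G_0$ be $G_1\in\mathcal G_\Delta$ with $v$ isolated, and let $\Gamma$ be the neighborhood of $v$ in $G_1$. The two covariances satisfy
$$\Sigma_1-\Sigma_0=-e_v\chi_\Gamma^T-\chi_\Gamma e_v^T.$$
Since $v$ is isolated in $G_0$, we have $\Sigma_0e_v=(\Delta+w)e_v$, and so $\|e_v\|_{\Sigma_0}^2=1/(\Delta+w)$. Since $\Sigma_0\succeq wI$, we have $\|\chi_\Gamma\|_{\Sigma_0}^2\le\Delta/w$. Therefore
$$\|\Sigma_1-\Sigma_0\|_{\Sigma_0}\le2\sqrt{\frac{\Delta}{w(\Delta+w)}}\le2\min\Big\{\frac1{\sqrt w},\frac{\sqrt\Delta}{w}\Big\}.\tag{2}$$
This is at most $\theta_k$, and Lemma 1 applies.

For utility, every graph satisfies
$$\chi_S^T\Sigma_G\chi_S=\Phi_G(S)+(\Delta+w)s-\mathrm{vol}(S).\tag{3}$$
On a $D$-regular graph this equals $\Phi_G(S)+(w+b)s$. By (1), we may take $\tau=\eta(w+b)s$. ∎

High conductance now removes the additive error, as sought in [19], and it does so under node privacy.

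**Corollary 1.** *Let $G$ be $D$-regular with conductance at least $\phi$, that is, $\Phi_G(S)\ge\phi D\min\{s,n-s\}$ for all $S$. If $\phi D\ge C\Lambda^2\ell/(\eta^2\varepsilon^2)$ for a large constant $C$, the same output gives a $(2\eta,0,\nu)$-approximation for every $S$.*

*Proof.* Query the smaller side of the cut. Then $\tau\le\eta\Phi_G(S)$. ∎

For disjoint $S,T$, the number of edges between them is $\frac12(\Phi_G(S)+\Phi_G(T)-\Phi_G(S\cup T))$, as observed in [19]. On a regular graph, the same output thus answers an $(S,T)$-cut query with probability $1-3\nu$. The error is at most $\eta(\Phi_G(S)+\Phi_G(T))$ plus the additive error for a set of size $|S|+|T|$.

## 4 Node Privacy for Irregular Graphs

### 4.1 Sanitizer for Arbitrary Degrees

With more samples and noisy degrees, the basic sanitizer recovers the Gaussian baseline without perturbing all $n^2$ pairs.

**Theorem 2.** *There is an $(\varepsilon,\delta)$-node DP sanitizer that runs in time $O((n+|E|)(\ell+\varepsilon^2D))$ and, for every $G\in\mathcal G_D$ and every $S$, gives a $(0,\tau,\nu)$-approximation with $\tau=O\big(\Lambda(s\sqrt D+D\sqrt s)\sqrt\ell/\varepsilon\big)$.*

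*Proof.* Use Figure 1 with $k=\lceil16\ell+\varepsilon^2D\rceil$ and $w=2\sqrt\Delta/\theta_k$. The sketch is private by (2) and Lemma 1. The degree vector has $\ell_2$-sensitivity at most $\sqrt{\Delta^2+\Delta}$ on $\mathcal G_\Delta$. We also publish it, with Gaussian noise of standard deviation $O(D\sqrt\Lambda/\varepsilon)$ in each coordinate.

Estimate $\Phi_G(S)$ from (3), using $F(S)$ and the noisy volume. The quantity in (3) is at most $(\Delta+w)s$. By (1), the sketch contributes error at most
$$4\sqrt{\ell/k}\,(\Delta+w)s=O(\Lambda s\sqrt{D\ell}/\varepsilon),$$
except with probability $2\nu^2$. The volume contributes $O(D\sqrt{\Lambda s\ell}/\varepsilon)$, except with probability $\nu/2$. ∎

### 4.2 Sanitizer for Comparable Degrees

Even when all degrees lie in $[D/2,D]$, the overlay in (3) can contribute $\Omega(Ds)$ to a set whose cut is empty. We need an overlay that is small in the interior of $S$.

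Fix an integer $1\le d\le D$ and let $K=D/d$. Define
$$r_u=\max\{\deg u,d\},\qquad \mu_u=\chi_{\Gamma(u)}/r_u,\qquad q_u=e_u-\mu_u.$$
If $\deg u\ge d$, then $q_u$ compares $u$ with the average of its neighbors.

> **Input.** A graph $G\in\mathcal G_\Delta$ and parameters $d,k,w,\varepsilon$.
> **Output.** Three sketches.
>
> 1. Draw independent signs $\sigma_u\in\{\pm1\}$ with $\mathbb E\sigma_u=\frac\varepsilon2\big(1-\frac{\deg u}{2\Delta}\big)$.
> 2. Set $\Sigma^\circ=L_G+\sum_u(2\Delta-\deg u)\,q_uq_u^T+wI$.
> 3. Set $\Sigma^\pm=\Delta\sum_u(2\pm\sigma_u)\,q_uq_u^T+wI$.
> 4. Publish independent $k$-sketches of $\Sigma^\circ,\Sigma^+,\Sigma^-$.
>
> The estimate is $\hat\Phi(S)=F^\circ(S)-ws-\frac2\varepsilon\big(F^+(S)-F^-(S)\big)$.

**Fig. 2.** Sanitizer for Comparable Degrees

**Theorem 3.** *There is an $(\varepsilon,\delta)$-node DP sanitizer that runs in time $(n+|E|)\,\mathrm{poly}(K,\Lambda,\ell,1/\eta,1/\varepsilon)$ and has the following guarantee. For every $G\in\mathcal G_D$ and every $S$ whose vertices all have degree at least $d=D/K$, it gives an $(\eta,\tau,\nu)$-approximation with*
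$$\tau=O\Big(\frac{\Lambda^2K^2\ell}{\eta\varepsilon^4}\,(s+D)\Big).$$

The main step is to show that the three covariances are stable, although the vectors $q_u$ depend on the graph.

**Lemma 3.** *Put $\rho=\sqrt{\Delta/(dw)}$ and $\beta=\rho+2\sqrt\Delta/d$, and assume $\beta\le1$. Fix the signs $\sigma$. Let $G_0$ be $G_1\in\mathcal G_\Delta$ with a vertex $v$ isolated. Then each of the three matrices in Figure 2 satisfies $\|\Sigma_1-\Sigma_0\|_{\Sigma_0}\le14\beta$.*

*Proof.* Unprimed quantities refer to $G_0$ and primed ones to $G_1$. Let $Q,Q'$ be the matrices with rows $q_u,q_u'$, and let $\Gamma$ be the neighborhood of $v$ in $G_1$. Put $B=Q^TQ+(w/\Delta)I$. In all three cases $\Sigma_0\succeq\Delta B$, so it suffices to bound $\|\Sigma_1-\Sigma_0\|_B/\Delta$.

The matrix $QB^{-1/2}$ is a contraction. The vectors $\mu_u,\mu_u'$ have squared length at most $1/d$. Finally, $q_v=e_v$. Hence, for every $u$,
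$$\|q_u\|_B\le1,\qquad\|e_v\|_B\le1,\qquad\|\mu_u\|_B\le\rho,\qquad\|\mu_u'\|_B\le\rho.\tag{4}$$

Let $P=Q'-Q$. Its row $v$ is $-\mu_v'$. For $u\in\Gamma$, its row $u$ is
$$\mu_u-\mu_u'=(1-r_u/r_u')\,\mu_u-e_v/r_u'.$$
Since $0\le r_u'-r_u\le1$ and $r_u'\ge d$, this row has $B$-norm at most $2/d$. All other rows vanish. Thus $\|PB^{-1/2}\|_F\le\beta$. For any diagonal $Y$ with entries in $[0,3]$, it follows that
$$\|Q'^TYQ'-Q^TYQ\|_B=\|Q^TYP+P^TYQ+P^TYP\|_B\le3(2\beta+\beta^2)\le9\beta.\tag{5}$$
This proves the lemma for $\Sigma^+$ and $\Sigma^-$.

For $\Sigma^\circ$, take $Y=\mathrm{diag}(2-\deg'(u)/\Delta)$. Then $\Sigma_1-\Sigma_0=\Delta(Q'^TYQ'-Q^TYQ)+J$, where
$$J=\sum_{u\in\Gamma}\Big[(e_u-e_v)(e_u-e_v)^T-q_vq_v^T-q_uq_u^T\Big].$$
The terms $e_ve_v^T$, which would reveal the degree of $v$, cancel. Substituting $e_u=q_u+\mu_u$ leaves
$$J=-\chi_\Gamma e_v^T-e_v\chi_\Gamma^T+\sum_{u\in\Gamma}\big(q_u\mu_u^T+\mu_uq_u^T+\mu_u\mu_u^T\big).$$
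Now $\chi_\Gamma=r_v'\mu_v'$ with $r_v'\le\Delta$. By (4), $\|J\|_B\le2\Delta\rho+\Delta(2\rho+\rho^2)\le5\Delta\beta$. Together with (5), this gives $14\beta$. ∎

*Proof of Theorem 3.* Put $\alpha=\eta\varepsilon/(130K)$ and $k=\lceil16\ell/\alpha^2\rceil$.

Suppose first that $2\sqrt\Delta/d>\theta_k/28$. Then
$$\sqrt D=O(K/\theta_k)=O\big(\Lambda K^2\sqrt\ell/(\eta\varepsilon^2)\big).$$
Since $s\sqrt D+D\sqrt s\le2\sqrt D(s+D)$, Theorem 2 already gives the required error and time.

Otherwise use Figure 2, choosing $w$ so that $\rho=\theta_k/28$. Thus $w=O(K\Lambda^2k/\varepsilon^2)$ and $14\beta\le\theta_k$. The vectors $q_u$ have $O(n+|E|)$ nonzero entries in total, so the time is $O(k(n+|E|))$.

For privacy, neighboring degree vectors differ by at most $2\Delta$ in $\ell_1$. The means of the signs lie in $[0,1/2]$ and change by at most $\varepsilon/2$ in total. The vector $\sigma$ is therefore $\varepsilon$-node DP on $\mathcal G_\Delta$. Given $\sigma$, each sketch is $(\varepsilon,\delta)$-node DP by Lemmas 1 and 3.

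For utility, write $\Phi=\Phi_G(S)$ and $p_u=\langle q_u,\chi_S\rangle$. Members of $S$ have $r_u=\deg u$. Hence, for every $u\in V$, $|p_u|$ is the number of cut edges at $u$ divided by $r_u$. In particular $|p_u|\le1$, and
$$\sum_up_u^4\le\sum_up_u^2\le\sum_u|p_u|\le2\Phi/d.\tag{6}$$
Each of the three quadratic forms at $\chi_S$ is thus at most $13K\Phi+ws$. By (1), except with probability $6\nu^2$, replacing the sketch values by these forms changes the estimate by at most
$$\frac{5\alpha}{\varepsilon}(13K\Phi+ws)=\frac{\eta\Phi}2+\frac{\eta ws}{26K}=\frac{\eta\Phi}2+O\Big(\frac{\Lambda^2K^2\ell s}{\eta\varepsilon^4}\Big).$$
After the replacement, the estimate is exactly
$$\Phi-\frac{4\Delta}\varepsilon\sum_u(\sigma_u-\mathbb E\sigma_u)\,p_u^2.$$
By Hoeffding's inequality and (6), except with probability $2\nu^2$, the second term has absolute value at most
$$\frac{8\Delta}\varepsilon\sqrt{\frac{2\ell\Phi}d}\le\frac{\eta\Phi}2+O\Big(\frac{KD\ell}{\eta\varepsilon^2}\Big).$$
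The total failure probability is at most $8\nu^2\le\nu$. ∎

### 4.3 Comparison With Other Algorithms

Table 1 lists guarantees under node privacy on $\mathcal G_D$. It fixes $\varepsilon,\eta,\nu$ and omits logarithmic factors. The last column holds in the range of Theorem 4.

| Method | Further assumption | Additive error | Lower bound |
|---|---|---|---|
| JL [4] with group privacy | none | $Ds$ | $s\sqrt D$ |
| [12, 18] with group privacy | none | $Dn$ | $s\sqrt D$ |
| Gaussian noise, or Theorem 2 | none | $s\sqrt D+D\sqrt s$ | $s\sqrt D$ |
| Theorem 3 | degrees in $S$ at least $D/K$ | $K^2(s+D)$ | $s\min\{K,\sqrt D\}$ |
| Theorem 1 | $D$-regular | $s$ | $s$ |

**Table 1.** Node-private sanitizers for a cut query of size $s$.

## 5 Lower Bounds

### 5.1 Answering a Single Cut Query

**Theorem 4.** *There are absolute constants $c,C>0$ for which the following holds. Let $n$ be even, let $1\le d\le D$ be integers, and put $K=D/d$. Let $CD\le s\le n/2$, $\delta\le\varepsilon^2/s$, $\eta\le c$, and $\nu\le e^{-7}$. Suppose that a sanitizer is $(\varepsilon,\delta)$-node DP on $\mathcal G_D$. Suppose also that it gives an $(\eta,\tau,\nu)$-approximation for every graph with all degrees in $[d,D]$ and every set of at most $s$ vertices. Then*
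$$\tau\ge c\,s\cdot\min\Big\{\frac{K\ell}{\eta\varepsilon^2},\ \frac{\sqrt{D\ell}}\varepsilon,\ D\Big\}.$$

We first describe the hard instances. They depend on integers $t\ge1$ and $1\le a\le D$, and on an even integer $N\ge m:=at$.

*The graphs.* Let $H$ be the disjoint union of $t$ *heavy* blocks $K_{D,D}$ and $\lceil(N-m)/d\rceil$ *light* blocks $K_{d,d}$. Mark $a$ vertices in each heavy block and $N-m$ vertices in the light blocks, using only one side of each block. Call the $N$ marked vertices *slots*. No two slots are adjacent.

Take two disjoint copies $H^+,H^-$ of $H$ and give their unmarked vertices fixed names in $V$. Reserve $N$ pairs of names $(u_i^+,u_i^-)$ for the slots. On the rest of $V$, put a fixed $D$-regular graph. Let $\pi$ be a bijection from $[N]$ to the slots of $H$, and let $o\in\{\pm1\}^N$. Place $u_i^+$ in slot $\pi(i)$ of $H^{o_i}$, and $u_i^-$ in the same slot of the other copy. The resulting graph $G(\pi,o)$ has all degrees in $\{d,D\}$.

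*The queries.* For $x\in\{\pm1\}^N$ and $y\in\{\pm1\}^t$, let $S(x,y)$ consist of:

- the vertices $u_i^{x_i}$ for $i\in[N]$;
- the unmarked vertices of heavy block $j$ in $H^{y_j}$, for each $j\in[t]$;
- the unmarked vertices of the light blocks in $H^+$.

This set has $|V(H)|$ vertices. Let $j(i)$ be the heavy block containing $\pi(i)$, with $j(i)=0$ for a light slot, and put $y_0=1$. Then
$$\Phi_{G(\pi,o)}(S(x,y))=\sum_{i=1}^N2\deg_H(\pi(i))\cdot\mathbf 1[x_i\ne o_iy_{j(i)}].\tag{7}$$

*The experiments.* In the *null* experiment, $\pi,o,x,y$ are independent and uniform. The *planted* experiment is the same, except that we reset $x_i=o_iy_{j(i)}$ whenever $i\le N/2$ and $j(i)\ne0$. Let $Z$ be the output of the sanitizer on $G(\pi,o)$, together with any coins of the estimator. Let $P_0$ and $P_1$ be the laws of $(Z,y,x)$ in the two experiments.

**Lemma 4.** *If $\delta\le\varepsilon^2/N$, then $\mathrm{KL}(P_1\|P_0)\le C_1\varepsilon^2ma/N$ for an absolute constant $C_1$.*

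*Proof.* The law of $(Z,y)$ is the same in both experiments, and under $P_0$ the vector $x$ is uniform and independent of $(Z,y)$. Writing $\mathsf H$ for entropy in the planted experiment, we get
$$\mathrm{KL}(P_1\|P_0)=\sum_{i\le N/2}\big(\ln2-\mathsf H(x_i\mid Z,y,x_{<i})\big).$$

Fix $i\le N/2$ and let $\mathcal F=(\pi(i'),o_{i'})_{i'<i}$. Conditioning also on $\mathcal F$ can only increase the $i$th term. We may then drop $x_{<i}$, since it is a function of $\mathcal F$, $y$, and independent coins. As $y$ is independent of $(\pi,o,Z)$,
$$\mathbb E[x_i\mid Z,y,\mathcal F]=\sum_{j=1}^ty_j\gamma_j,\qquad\text{where }\gamma_j=\mathbb E\big[o_i\mathbf 1[j(i)=j]\bigm|Z,\mathcal F\big].$$
A random sign with mean $z$ has entropy at least $\ln2-z^2$. Averaging over $y$ shows that the $i$th term is at most $\mathbb E\sum_{j=1}^t\gamma_j^2$.

Now fix $\mathcal F$. At least $N/2$ slots are unused, so for $1\le j\le t$,
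$$\lambda_j:=\Pr[j(i)=j\mid\mathcal F]\le2a/N.$$
Consider any two possible values of $(\pi(i),o_i)$. Exchanging the two slots and setting $o_i$ couples the corresponding conditional graphs so that at most four vertices move. We can isolate these vertices and then reattach them, in at most eight steps inside $\mathcal G_D$. The two conditional laws of $Z$ are therefore $(8\varepsilon,\delta')$-close, where $\delta'=8e^8\delta$. The same holds for any two mixtures of these laws.

Let $f$ be the density of $Z$ given $\mathcal F$. For $\lambda_j>0$, let $f_{j,\pm}$ be its density given also $j(i)=j$ and $o_i=\pm1$. Clipping $f_{j,\pm}$ to the interval $[e^{-8\varepsilon}f,e^{8\varepsilon}f]$ changes it by at most $2\delta'$ in $L^1$. By Bayes' rule,
$$\gamma_j=\lambda_j\,\frac{f_{j,+}-f_{j,-}}{2f}.$$
Hence $\gamma_j=\gamma_j'+\gamma_j''$, where $|\gamma_j'|\le\lambda_j\sinh(8\varepsilon)$ and $\mathbb E[|\gamma_j''|\mid\mathcal F]\le2\lambda_j\delta'$. Since $|\gamma_j|\le1$, considering which of the two parts is larger gives $\gamma_j^2\le4\gamma_j'^2+2|\gamma_j''|$.

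The $i$th term is thus $O(\varepsilon^2ta^2/N^2+\delta ta/N)$. Summing over $i$ gives $O(\varepsilon^2ma/N+\delta m)$, and $\delta m\le\varepsilon^2ma/N$. ∎

*Proof of Theorem 4.* Let $U$ be the minimum in the statement. It equals $D$ once $\ell\ge\varepsilon^2D$. By increasing $\nu$, we may therefore assume $7\le\ell\le\max\{7,\varepsilon^2D\}$. It follows that $U\ge\ell/7\ge1$.

For a small constant $\kappa>0$, set
$$t=\lfloor\kappa s/D\rfloor,\qquad a=\lceil\kappa U\rceil\le U,\qquad z=16C_1\varepsilon^2a/\ell.$$
Let $N$ be the least even integer that is at least $m(1+z)$, so that $N\le3m(1+z)$. We choose $\kappa$ and $c$ small, and then $C$ large, to obtain three properties.

1. *The instance fits.* Since $\varepsilon^2a^2/\ell\le D$ and $a\le D$, we have $N=O(Dt)$. So $|V(H)|\le2Dt+2N+2D\le s/2$. The number of remaining vertices is even and exceeds $D$, so they do carry a $D$-regular graph.
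2. *The relative error is small.* Since $\varepsilon^2a/\ell\le1+\kappa K/\eta$, every cut value $\Phi$ in (7) satisfies
$$\eta\Phi\le\eta(2Dm+2dN)=O((\eta+\kappa)Dm)\le Dm/16.$$
3. *The cut is concentrated.* Since $a\ge\kappa\ell/7$ and $t$ is large,
$$\frac{m^2}N\ge\frac t6\min\Big\{a,\frac{\ell}{16C_1}\Big\}\ge128\ell.$$

As $N\le s$, Lemma 4 gives $\mathrm{KL}(P_1\|P_0)\le\ell/16$.

Suppose that $\tau<Dm/16$. In both experiments the graph and the query are chosen independently of the sanitizer's coins. Given them, property 2 puts the estimate within $Dm/8$ of the cut, except with probability $\nu$.

Given $(\pi,o,y)$, the cut (7) is a sum of $N$ independent terms in $[0,2D]$. By Hoeffding's inequality and property 3, a deviation of $Dm/8$ from its conditional mean, in a specified direction, has probability at most $e^{-m^2/(128N)}\le\nu$.

In the null experiment this mean is $M=Dm+d(N-m)$. So the event
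$$\mathcal E=\{\hat\Phi(S(x,y))\le M-Dm/4\}$$
has $P_0(\mathcal E)\le2\nu$. In the planted experiment the mean is $M-Dm'$, where $m'$ counts the heavy slots among $\pi(1),\dots,\pi(N/2)$. By symmetry, $m'\ge m/2$ with probability at least $1/2$. Hence $P_1(\mathcal E)\ge(1-2\nu)/2\ge1/4$. Data processing now gives
$$\mathrm{KL}(P_1\|P_0)\ge\tfrac14\ln\tfrac1{2\nu}-\ln2\ge\ell/8,$$
a contradiction. Thus $\tau\ge Dat/16\ge\kappa^2Us/32$. ∎

Combine the cases $d=D$ and $d=1$ with Theorems 1 and 2 and the trivial answer. In the range of Theorem 4, and up to a factor $O(\Lambda^2)$, the optimal additive error is
$$s\cdot\min\Big\{\frac{\ell}{\eta\varepsilon^2},\frac{\sqrt{D\ell}}\varepsilon,D\Big\}\ \text{ on $D$-regular graphs,}\qquad s\cdot\min\Big\{\frac{\sqrt{D\ell}}\varepsilon,D\Big\}\ \text{ on }\mathcal G_D.$$

The case $D=1$ concerns the original problem of [4, 19], because node privacy and edge privacy coincide on $\mathcal G_1$.

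**Corollary 2.** *In the parameter range of Theorem 4 with $D=1$, every $(\varepsilon,\delta)$-edge DP sanitizer has $\tau=\Omega(s)$ on sets of at most $s$ vertices, even if it need only be accurate on perfect matchings.*

### 5.2 All Cuts and Synthetic Graphs

Our sanitizers answer each cut separately, and their output is not a graph. Both features are necessary.

**Theorem 5.** *Let $n\ge8D$ be even, $\nu\le e^{-7}$, and $\delta\le c/n$ for a small absolute constant $c$. Suppose that a sanitizer is $(\varepsilon,\delta)$-node DP on $\mathcal G_D$ and that one of the following holds for all $D$-regular inputs.*

*(a) With probability $1-\nu$, every cut $S$ is estimated within $\Phi_G(S)/2+\tau$.*

*(b) Its output is a graph $Z$ on $V$ with nonnegative weights, and $\Phi_Z(S)$ is a $(1/2,\tau,\nu)$-approximation for each $S$.*

*Then $\tau=\Omega(Dn)$.*

*Proof.* Use the graphs of Section 5.1 with $t=\lfloor n/(8D)\rfloor$, $a=D$, and $N=m=Dt\ge n/16$. The parity of $N$ plays no role here. Fix $\pi$ and $y=(1,\dots,1)$, draw $o$ uniformly, and write $S_x=S(x,y)$. By (7), $\Phi_G(S_x)$ is $2D$ times the Hamming distance between $x$ and $o$. We may assume $\tau\le DN/4$.

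Let $o^i$ be $o$ with its $i$th sign reversed. This moves the graph by at most four steps. Suppose that nonnegative functions $X_i$ satisfy
$$\sum_i\big(X_i(Z,o)+X_i(Z,o^i)\big)=1\quad\text{for all }Z,o.\tag{8}$$
Group privacy and the uniformity of $o$ give $\mathbb EX_i(Z,o^i)\le e^4\,\mathbb EX_i(Z,o)+4e^4\delta$. Summing over $i$, we find that $X=\sum_iX_i(Z,o)\in[0,1]$ satisfies
$$\mathbb EX\ge\frac{1-4e^4N\delta}{1+e^4}\ge\frac1{112}.$$
It suffices to choose the $X_i$ so that $X\le4\tau/(DN)$ with probability at least $1-2\nu$.

In case (a), let $\hat x$ minimize $\hat\Phi(S_x)$, and take $X_i=\mathbf 1[\hat x_i\ne o_i]/N$. Then (8) holds. When all estimates are accurate, $\hat x$ is within Hamming distance $2\tau/D$ of $o$, as required.

In case (b), let $W_i$ be the weight in $Z$ of the edges with exactly one end in $\{u_i^+,u_i^-\}$. Let $B_i(o)$ be the part of this weight that is cut by $S_o$. Then $B_i(o)+B_i(o^i)=W_i$. Put $W=\sum_iW_i$ and $X_i=B_i(o)/W$, or $X_i=1/(2N)$ if $W=0$. Again (8) holds. With probability at least $1-2\nu$, we have both $\Phi_Z(S_o)\le\tau$ and $\Phi_Z(S_{-o})\ge DN-\tau$. In that event,
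$$\sum_iB_i(o)\le2\tau\qquad\text{and}\qquad W\ge\Phi_Z(S_{-o})-\Phi_Z(S_o)\ge DN/2.$$
So $X\le4\tau/(DN)$. ∎

## 6 Open Problems

For a degree ratio $K$, fixed $\varepsilon,\eta,\nu$, and large sets, the optimal error per queried vertex lies between $\min\{K,\sqrt D\}$ and $\min\{K^2,\sqrt D\}$, up to powers of $\Lambda$. We do not know the correct power of $K$. Nor do we know whether the factor $\varepsilon^{-4}$ in Theorem 3 can be reduced to $\varepsilon^{-2}$. Both losses come from subtracting the overlay.

Our sanitizers use $\delta>0$. It remains open whether pure node privacy permits an additive error independent of $D$ on regular graphs.
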